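\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Local Exponential Stability of Tilted Chain Fountains\\ in Three Dimensions:\\
Natural Stability for $\alpha\le1/4$ and Regulation by Pickup Traction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chain flowing from a pot tilted by an angle $\theta\in(0,\pi/2)$ has a steady motion shaped like an inverted catenary. We study its stability in the nonlinear three-dimensional equations of an inextensible string. The pickup point and direction are fixed, while the speed, the airborne length and the landing point are free. Pickup and deposition obey quadratic force laws with coefficients $\alpha,\beta>0$, $\alpha+\beta<1/2$. We prove that the uncontrolled fountain is locally exponentially stable whenever $\alpha(1+\sin\theta)\le1/2$. This includes every such tilt when $\alpha\le1/4$, about twice the value measured for ball chain. A traction force computed from the pickup speed alone locally stabilizes the natural fountain throughout the parameter range. It locally stabilizes any prescribed height when $\sin\theta\le\min\{1/4,\,1/2-\beta\}$. In each case, small compatible data have unique global solutions, which tolerate small $C^1$ fluctuations of the pickup coefficient.
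\end{abstract}

\section{Introduction}
A chain fountain is an arch with no bending stiffness. Its speed is not imposed, and nothing holds its lower end in place. The steady force balance explains why such an arch is possible. It leaves open whether a disturbed chain returns to it, and whether a force at the pot can hold a different arch in space. We answer both questions affirmatively for small perturbations, under explicit conditions on the boundary coefficients and the tilt.

\subsection*{Background in mechanics and control}
Biggins and Warner attributed the fountain to a push from the pile during pickup~\cite{bw}. Biggins found the steady inverted catenary and its boundary conditions, and fitted $\alpha=0.12$, $\beta=0.11$ to experiments on ball chain~\cite{biggins}. For transients he used three ordinary differential equations, describing two vertical legs joined at a point. Tomov proved local exponential stability of that model for $\alpha+\beta<1/2$ and designed a pickup traction for robust height tracking~\cite{tomov}. He identified stabilization in three dimensions as the goal, noting that the reduced equations say nothing about spatial modes. We use his actuator.

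The closest spatial result is due to Perkins and Mote~\cite{pm}. They showed, by linearized analysis and experiment, that an arch of cable driven between two fixed supports can be stable at high speed. Dehadrai and Hanna review how axial flow puts such an arch under tension, without analysing stability~\cite{dh}. For the fountain itself, Anghel argued from the local normal force balance that curvature perturbations grow, and concluded that the stationary shape is unstable~\cite{anghel}. That argument uses no boundary conditions, so it would also apply to the fountains proved stable below.

For the nonlinear equations, Preston~\cite{preston} and Iguchi and Takayama~\cite{it} established well-posedness locally in time for strings that exchange no material with their surroundings. Krstic obtained rapid boundary stabilization of the linear hanging chain~\cite{krstic}. We know of no earlier stability proof, linear or nonlinear, for the continuum fountain.

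\subsection{Why is positive tension not enough?}
The chain moves faster than its transverse waves, so both wave families are carried towards the floor. Inextensibility, however, transmits tension back to the pot instantaneously. This changes the pickup speed and launches new waves. Moreover, the slower family carries negative energy in the sense of Sturrock~\cite{sturrock}. Losses at the two ends could therefore be balanced by the emission of slow waves, and energy dissipation alone does not exclude a sustained oscillation. For a nearly level pot the curvature at the apex is also arbitrarily large, so the coupling cannot be treated as small.

\subsection*{Contributions and their limits}
The main result is Theorem~\ref{thm:main}. Its proof has three parts. Section~\ref{sec:modes} reduces the normal modes to four first-order equations with a conserved indefinite flux. It shows that a single test solution with sufficiently negative flux excludes an oscillation at a given frequency. Section~\ref{sec:slow} finds an exact third-order subsystem, special to the catenary, and constructs the test solution there. The estimates hold at all frequencies and for arbitrarily sharp apexes. Sections~\ref{sec:spectrum} and~\ref{sec:global} then pass to spectral stability and to the nonlinear free-boundary problem.

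The flux is related to the combination of energy and circulation that Healey used for closed loops~\cite{healey}. The last part uses established tools: exponentially weighted energies~\cite{bc}, quasilinear iteration~\cite{kato} and compact perturbation of semigroups~\cite{en}. The theorem is local, and it leaves the uncontrolled fountain undecided when $\alpha(1+\sin\theta)>1/2$.

\section{Model, input, and the stability theorem}\label{sec:model}
All forces are divided by the linear density. The pickup is at the origin, $e_3$ points upward, and the floor lies a distance $H$ below the pickup. The airborne chain is $X(s,t)\in\R^3$, where $s\in[0,L(t)]$ is arclength from the pickup. Let $v(t)$ be the pickup speed, $T(s,t)$ the tension and $D=\partial_t+v\partial_s$ the material derivative. With $n=(\sin\theta,0,\cos\theta)$, the model is
\begin{subequations}\label{eq:model}
\begin{align}
 &D^2X=(TX_s)_s-ge_3,\qquad |X_s|=1, &&0<s<L(t),\label{eq:string}\\
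 &X=0,\qquad X_s=n,\qquad T=(1-\alpha-d(t))v^2+u, &&s=0,\\
 &X_3=-H,\qquad T=\beta|DX|^2, &&s=L(t).
\end{align}
\end{subequations}
The traction $u$ and the pickup fluctuation $d$ enter as in~\cite{tomov}. For steady motion with $u=d=0$, these are the boundary conditions of~\cite{biggins}. We extend them to unsteady motion by keeping the pickup direction fixed and using the impact speed $|DX|$ at the floor.

\begin{assumption}\label{ass}
The parameters satisfy $\alpha>0$, $\beta>0$, $\alpha+\beta<1/2$ and $0<\theta<\pi/2$.
\end{assumption}

\subsection{Steady fountains and a speed feedback}
Each apex height $h>0$ corresponds to exactly one $a\in(0,1-\beta)$ and one speed $v_*>0$ through
\begin{equation}
 h=\frac{aH(1-\sin\theta)}{1-a-\beta},\qquad v_*^2=\frac{gH}{1-a-\beta}.
\end{equation}
The natural fountain has $u=0$ and $a=\alpha$. To select a height $h$, we apply
\begin{equation}
 u=\alpha v^2-\frac{gh}{1-\sin\theta}=\alpha v^2-av_*^2.\label{eq:feedback}
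\end{equation}
From now on we use units with $g=v_*=1$. Both pickup laws then read
\begin{equation}
 v^2-T(0,t)=a+k(v^2-1)+d(t)v^2,\label{eq:pickup}
\end{equation}
with $k=a=\alpha$ for the natural fountain and $k=0$ under~\eqref{eq:feedback}.

To describe the steady motion, put
\begin{equation}
 C=a\sin\theta,\quad P=C\cosh y,\quad c=\sech y,\quad m=\tanh y,\quad \rho=\sqrt{1-P}.
\end{equation}
A prime denotes $\mathrm d/\mathrm dy$. We repeatedly use $Pc=C$, $P'=mP$ and $m'=c^2=1-m^2$. Define $y_-<0<y_+$ by $P(y_-)=a$ and $P(y_+)=1-\beta$. With $s=\int_{y_-}^yP$, the steady fountain has tangent, height and tension
\[
 \tau_*=(c,0,-m),\qquad X_{*,3}=a-P,\qquad T_*=1-P.
\]
Indeed, $(P\tau_*)_s=-e_3$ and $H=1-a-\beta$. Its length is $L_*=\int_{y_-}^{y_+}P$. The same formulas define $\tau_*(s)$ beyond $L_*$.

\subsection{Admissible data and the main statement}
Write $\tau=X_s$. Evaluating~\eqref{eq:string} at the pickup, where $X_{tt}=\tau_t=0$, gives
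\begin{equation}
 \dot v=T_s-n_3,\qquad (v^2-T)\tau_s=n_3n-e_3\qquad(s=0).\label{eq:inlet}
\end{equation}
Initial data $(\tau,\tau_t,v,L)$ are \emph{compatible} if $|\tau|=1$, $\tau\cdot\tau_t=0$, $\int_0^L\tau_3\dd s=-H$, $\tau(0)=n$, $\tau_t(0)=0$, and the second relation in~\eqref{eq:inlet} holds with $T$ given by~\eqref{eq:pickup}. They need not be planar. We measure the distance from the steady fountain by
\[
 \delta(t)=\|\tau-\tau_*\|_{H^2(0,L)}+\|\tau_t\|_{H^1(0,L)}+|v-1|+|L-L_*|.
\]
A \emph{solution} has $v,L\in C^1$ and, after the rescaling $s=L(t)x$, has $(\tau_t,\tau_s)\in C_tH^1\cap C^1_tL^2$.

\begin{theorem}[Nonlinear stability in three dimensions]\label{thm:main}
Let Assumption~\ref{ass} and one of the following conditions hold:
\begin{enumerate}
\item[(a)] $u=0$, $a=\alpha$, and $\alpha(1+\sin\theta)\le1/2$;
\item[(b)] $u$ is given by~\eqref{eq:feedback}, and $a+\beta<1/2$;
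\item[(c)] $u$ is given by~\eqref{eq:feedback}, and $a\sin\theta\le\min\{1/4,\,1/2-\beta\}$.
\end{enumerate}
Then there are $\varepsilon,\gamma,K>0$, depending on the parameters, with the following property. Let $d\in C^1([0,\infty))$ and $\bar d=\sup_t(|d|+|\dot d|)$. For all compatible data with $\delta(0)+\bar d\le\varepsilon$, problem~\eqref{eq:model} has a unique solution on $[0,\infty)$, and
\begin{equation}
 \delta(t)\le K\bigl(e^{-\gamma t}\delta(0)+\bar d\bigr).\label{eq:main}
\end{equation}
The tension, the pickup speed and the deposition rate $v-\dot L$ stay uniformly positive, and the airborne chain meets the floor only at $s=L(t)$.
\end{theorem}

Condition (a) holds for every $\theta$ if $\alpha\le1/4$. This covers the measured value $0.12$ and the theoretical ball-chain value $1/6$ of~\cite{biggins}. It also holds for every admissible $(\alpha,\beta)$ when $\theta$ is small. Condition (b) includes every natural fountain. Condition (c) includes every height $h>0$ once $\sin\theta\le\min\{1/4,\,1/2-\beta\}$.

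\section{Normal modes and their flux}\label{sec:modes}
Set $d=0$, and perturb $(X,T,v,L)$ by $e^{\lambda t}(\xi,\hat T,\hat v,\hat L)$. Let $\nu=(m,0,c)$ be the normal in the plane of the fountain, so that $\tau_*'=-c\nu$ and $\nu'=c\tau_*$.

\begin{proposition}[Mode equations]\label{prop:modes}
For a solution of the linearized problem, put
\[
 w=\xi\cdot\nu,\qquad j=\hat v+\lambda\,\xi\cdot\tau_*,\qquad b=\xi_3-\hat T.
\]
Then
\begin{equation}
 j'=-\lambda cw,\qquad b'=-\lambda Pj,\qquad
 w''+2\lambda w'+(\lambda^2P+2c^2)w=c(b+2j),\label{eq:ode}
\end{equation}
and, with $k_-=k$ and $k_+=\beta$,
\begin{equation}
 w=w'=b+2(1-k_-)j=0\ \text{ at }y_-,\qquad b+2k_+j=0\ \text{ at }y_+.\label{eq:bc}
\end{equation}
If $j(y_-)=0$, the whole perturbation vanishes.
\end{proposition}
\begin{proof}
Equation~\eqref{eq:string} is $X_{tt}+\dot vX_s+2vX_{st}+((v^2-T)X_s)_s=-e_3$. With $\hat P=2\hat v-\hat T$, its linearization is
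\[
 \lambda^2P\xi+\lambda P\hat v\,\tau_*+2\lambda\xi'+(\xi'+\hat P\tau_*)'=0,\qquad \tau_*\cdot\xi'=0,
\]
and $\xi=\xi'=0$ at $y_-$. The out-of-plane component solves a homogeneous second-order equation with zero Cauchy data, so it vanishes.

Write $\xi=\eta\tau_*+w\nu$. The constraint gives $\eta'=-cw$ and $\xi'=\phi\nu$, where $\phi=w'-c\eta$. The tangential and normal equations are
\[
 \hat P'+c\phi+\lambda Pj=0,\qquad \phi'+2\lambda\phi+\lambda^2Pw=c\hat P.
\]
Substituting $\hat P=b+2\hat v-\xi_3$, $\xi_3=cw-m\eta$ and $\xi_3'=c\phi$ gives~\eqref{eq:ode}.

At the pickup, $j=\hat v$ and $\hat T=2(1-k)\hat v$. At the floor, $\xi_3-m\hat L=0$ and $\hat T-m\hat L=2\beta j$. These relations give~\eqref{eq:bc}. If $j(y_-)=0$, all Cauchy data of~\eqref{eq:ode} vanish, and hence so do $\eta,\hat T,\hat v,\hat L$.
\end{proof}

Let $(j,b,w)$ solve~\eqref{eq:ode} with the conditions at $y_-$ and with $j(y_-)=1$. The exponents of the normal modes are zeros of the entire function
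\[
 \Delta(\lambda)=-(b+2k_+j)(y_+).
\]
It is real on the real axis, and $\Delta(0)=2(1-k_--k_+)>0$. We shall also use this definition for smaller intervals containing $0$ and for smaller values $k_\pm\ge0$. In all cases $k_\pm<1/2$.

\subsection{A criterion that excludes oscillations}
Let $\lambda=i\omega$ with $\omega>0$. For any solution of~\eqref{eq:ode}, define
\begin{equation}
 \Phi=\omega^2|w|^2+\omega\im(\bar ww'),\qquad J=\re(\bar jb)+|j|^2+\Phi.
\end{equation}
The third equation in~\eqref{eq:ode} gives $\Phi'=\omega c\im(\bar w(b+2j))$. By the first two, $\re(\bar jb)+|j|^2$ has the opposite derivative. Thus $J$ is constant in $y$.

\begin{proposition}[Test-solution criterion]\label{prop:test}
Suppose that some solution of~\eqref{eq:ode} with $\lambda=i\omega$, subject to no boundary conditions, satisfies
\begin{equation}
 \Psi:=4J+\sum_\pm\frac{|(b+2k_\pm j)(y_\pm)|^2}{1-2k_\pm}<0.\label{eq:test}
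\end{equation}
Then $\Delta(i\omega)\ne0$.
\end{proposition}
\begin{proof}
For every $\kappa<1/2$, expansion of the squares gives
\[
 4J+\frac{|b+2\kappa j|^2}{1-2\kappa}=4\Phi+\frac{|b+2(1-\kappa)j|^2}{1-2\kappa}.
\]
Applying this at $y_-$, and separately at $y_+$, we obtain for every solution
\begin{align}
 \Psi&=4\Phi(y_-)+\frac{|(b+2(1-k_-)j)(y_-)|^2}{1-2k_-}+\frac{|(b+2k_+j)(y_+)|^2}{1-2k_+},\label{eq:psi1}\\
 \Psi&\ge4\Phi(y_+)+\frac{|(b+2k_-j)(y_-)|^2}{1-2k_-}.\label{eq:psi2}
\end{align}
Suppose that a mode satisfies~\eqref{eq:bc} with $j(y_-)=1$. It has $\Psi=0$ by~\eqref{eq:psi1}. Then~\eqref{eq:psi2} gives $\Phi(y_+)\le-(1-2k_-)<0$, so its value $w(y_+)$ is nonzero.

Add a multiple of this mode to the test solution so that the sum has $w(y_+)=0$. By~\eqref{eq:psi1}, the addition leaves $\Psi$ unchanged. By~\eqref{eq:psi2}, the sum has $\Psi\ge0$. This contradicts~\eqref{eq:test}.
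\end{proof}

\subsection{What the flux means mechanically}
With frozen coefficients and no curvature, the transverse waves are $w=e^{-\lambda(1\pm\rho)y}$. They travel at speeds $1\mp\rho$ and have $\Phi=\mp\rho\omega^2|w|^2$. The slow wave therefore carries negative flux. Condition~\eqref{eq:test} asks for one slow wave that crosses the fountain while causing little tangential motion and tension change at the ends. The advantage is that we never have to estimate the unknown mode.

\section{An exact slow wave}\label{sec:slow}
\begin{lemma}[Third-order subsystem]\label{lem:sub}
Let $\lambda\ne0$, and let $(r,q)$ solve
\begin{equation}
 r'=\lambda q,\qquad q''+2\lambda q'+\lambda^2Pq=\lambda P'r.\label{eq:sub}
\end{equation}
Then $b=Cr$, $j=-cq$, $w=(q'-mq)/\lambda$ solve~\eqref{eq:ode}.
\end{lemma}
\begin{proof}
The first two equations are immediate. For $Q=\partial_y-m$ we have the Darboux identities
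\[
 (\partial_y^2+2c^2)Q=Q\partial_y^2,\qquad \partial_yQ=Q\partial_y-c^2.
\]
Also, $r'=\lambda q$ gives $Q(\lambda P'r-\lambda^2Pq)=\lambda Pc^2r-\lambda^2PQq$. Therefore
\[
 (\partial_y^2+2\lambda\partial_y+\lambda^2P+2c^2)Qq=\lambda Pc^2r-2\lambda c^2q=\lambda c(b+2j).\qedhere
\]
\end{proof}

Put $\mu=1+\rho$, so that $\mu^2-2\mu+P=0$. Write $\rho_0=\sqrt{1-C}$ and $\mu_0=1+\rho_0$. We prescribe a slow wave at the apex and follow it down both legs.

\begin{proposition}[Estimates at all frequencies]\label{prop:slow}
Let $0<C\le1/2$ and $\lambda=i\omega$ with $\omega>0$. Solve~\eqref{eq:sub} with
\[
 r(0)=-1/\mu_0,\qquad q(0)=1,\qquad q'(0)=-\lambda\mu_0.
\]
The associated solution of~\eqref{eq:ode} has
\begin{equation}
 -J=2\rho_0-1+\rho_0\mu_0^2\omega^2.\label{eq:J}
\end{equation}
Wherever $P<1$,
\begin{equation}
 |r|\le\frac2\mu-\frac12+\omega M,\qquad |q|\le1+\omega M,\qquad
 M:=P\sqrt{\frac{15(P-C)}{C}}.\label{eq:bounds}
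\end{equation}
\end{proposition}
\begin{proof}
At $y=0$ we have $j=-1$, $b=\rho_0-1$, $w=-\mu_0$ and $w'=\lambda\mu_0^2-1/\lambda$. This gives~\eqref{eq:J}. By uniqueness, $r(-y)=\overline{r(y)}$ and $q(-y)=\overline{q(y)}$, so we may assume $y\ge0$.

\emph{Step 1: subtracting the oscillation.} Define
\[
 \tilde q=\exp\Bigl(-\lambda\int_0^y\mu\Bigr),\qquad \tilde r=-\frac1{\mu_0}+\lambda\int_0^y\tilde q.
\]
Then $|\tilde q|=1$ and $(\tilde r+\tilde q/\mu)'=(1/\mu)'\tilde q$. Since $1/\mu$ is increasing,
\begin{equation}
 |\tilde r|\le\frac2\mu-\frac1{\mu_0}\le\frac2\mu-\frac12\le\frac1{2\rho}.\label{eq:rtilde}
\end{equation}
Introduce the errors
\[
 p=\frac{r-\tilde r}{\lambda},\qquad f=q-\tilde q-mp,\qquad z=f+\frac{(q-\tilde q)'}{\lambda}.
\]
They vanish at $0$. Using $\tilde q''+2\lambda\tilde q'+\lambda^2P\tilde q=-\lambda\rho'\tilde q$, we find
\begin{equation}
 \begin{aligned}
 p'&=mp+f,\\
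 f'&=\lambda(z-f)-p-mf,\\
 z'&=\lambda(\rho^2f-z)-p-mf+S,
 \end{aligned}
 \qquad S=P'\tilde r+\rho'\tilde q.
\end{equation}
By~\eqref{eq:rtilde} and $\rho'=-P'/(2\rho)$, the source satisfies $|S|\le P'/\rho$.

\emph{Step 2: an energy estimate independent of frequency.} Let $E=|p|^2+|z|^2+\rho^2|f|^2$. All terms containing $\lambda$ cancel in its derivative:
\[
 E'=2m|p|^2-m(2-P)|f|^2+2\re\bigl(P\bar pf-\bar pz-m\bar zf+\bar zS\bigr).
\]
Hence $E'\le\Lambda E+2|S|\sqrt E$, provided the quadratic form of
\[
 \begin{pmatrix}\Lambda-2m&-1&-P\\-1&\Lambda&-m\\-P&-m&\Lambda(1-P)+m(2-P)\end{pmatrix}
\]
is nonnegative on vectors with nonnegative entries. On such vectors the form is affine in $m$ and nonincreasing in $P$. Its upper $2\times2$ block is positive definite for $\Lambda\ge3$ and $0\le m\le1$. Four exact determinants are
\[
\begin{array}{c|cccc}
 (\Lambda,P,m)&(3,\,0.73,\,0)&(3,\,0.73,\,1)&(9/2,\,1,\,1/2)&(9/2,\,1,\,1)\\\hline
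 \det&4.8813&0.1013&1&5/4
\end{array}
\]
We may therefore take $\Lambda=3$ where $P\le0.73$. Where $P>0.73$ we have $m^2=1-C^2/P^2>1/4$, and we may take $\Lambda=9/2$. The latter region has length at most
\[
 \int_{0.73}^1\frac{\mathrm dP}{\sqrt{P^2-1/4}}=\arcosh2-\arcosh1.46<0.4.
\]
Scalar comparison now gives
\begin{equation}
 \sqrt E\le e^{0.3}\varphi\le1.35\,\varphi,\qquad\text{where}\quad
 \varphi'=\tfrac32\varphi+P'/\rho,\quad\varphi(0)=0.\label{eq:phi}
\end{equation}

\emph{Step 3: an explicit supersolution.} Since $\rho_0^2-c\rho^2=1-c$, the function
\[
 \Sigma=\frac P{\sqrt c}\bigl(\rho_0-\rho\sqrt c\bigr)=\frac P{\sqrt c}\,\frac{1-c}{\rho_0+\rho\sqrt c}
\]
satisfies
\[
 \Sigma(0)=0,\qquad \Sigma^2\le\frac{P^2(P-C)}C,\qquad
 0\le\Sigma\le\frac{P(1-\sqrt c)}{\rho\sqrt c}.
\]
Differentiation gives $\Sigma'=\frac32m\Sigma+P'/(2\rho)$. Put $\zeta=c^{3/2}(1-\sqrt c)\le27/256<1/9$. Then $m^2=1-c^2\ge4\zeta$ and $m\ge2\sqrt\zeta\ge6\zeta$. Consequently
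\[
 (1-m)\Sigma\le\frac{P\zeta}{\rho(1+m)}\le\frac{P'}{10\rho},\qquad
 \Sigma'\ge\frac32\Sigma+\frac7{20}\,\frac{P'}\rho.
\]
Thus $\varphi\le\frac{20}7\Sigma$. As $(27/7)^2<15$, we obtain $\sqrt E\le1.35\,\varphi\le M$. Together with~\eqref{eq:rtilde}, this proves the bound on $r=\tilde r+\lambda p$.

Finally, $(q-\tilde q)'=-\lambda(q-\tilde q)+\lambda(z+mp)$, and~\eqref{eq:phi} gives $\int_0^y\varphi\le\frac23\varphi(y)$. Hence
\[
 |q-\tilde q|\le\sqrt2\,\omega\int_0^y\sqrt E\le\frac{2\sqrt2}3\,\omega M\le\omega M.\qedhere
\]
\end{proof}

\begin{proposition}[No sustained oscillation]\label{prop:axis}
Under the hypotheses of Theorem~\ref{thm:main}, $\Delta$ has no zero on the imaginary axis. This remains true, with $C$ fixed, if $k_\pm\ge0$ and $|y_\pm|$ are decreased.
\end{proposition}
\begin{proof}
It suffices to treat $\lambda=i\omega$ with $\omega>0$. For the solution of Proposition~\ref{prop:slow}, $b+2k_\pm j=C(r-2k_\pm q/P)$. Define, with $P$ and $\mu$ evaluated at $y_\pm$,
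\[
 R_\pm=\frac2\mu-\frac12+\frac{2k_\pm}P,\qquad
 A_\pm=\frac{C^2R_\pm^2}{1-2k_\pm},\qquad
 B_\pm=\frac{15}{16}\,\frac{C(P+2k_\pm)^2}{1-2k_\pm}\,\frac{P-C}{1-C},
\]
and
\[
 \Gamma=\frac{A_-+A_+}{4(2\rho_0-1)}+B_-+B_+.
\]
By~\eqref{eq:bounds} and Cauchy--Schwarz, the sum in~\eqref{eq:test} is at most
\[
 \Gamma\bigl(4(2\rho_0-1)+16\rho_0^2\omega^2\bigr)\le-4\Gamma J,
\]
where we used~\eqref{eq:J} and $\mu_0^2\ge4\rho_0$. It is therefore enough to prove $\Gamma<1$. Since $\Gamma$ increases with $k_\pm$ and $|y_\pm|$, only the original parameters need checking.

\emph{The floor.} All three cases have $2C\le1-2\beta$. Using $(P-C)/(1-C)\le P$ and $(1+\beta)^2(1-\beta)\le32/27$, we obtain
\begin{equation}
 B_+\le\frac{10}9\,\frac C{1-2\beta}\le\frac59,\qquad A_+\le\frac{CR_+^2}2,\qquad
 R_+=\frac2{1+\sqrt\beta}-\frac12+\frac{2\beta}{1-\beta}.\label{eq:floor}
\end{equation}
If $\beta\le1/4$, then $R_+=\frac32+2\sqrt\beta(2\sqrt\beta-1)/(1-\beta)\le\frac32$, so $A_+\le9C/8$. If $\beta\ge1/4$, put $x=\frac12-\beta\ge C$. Convexity gives $R_+\le\frac56+\frac{2\beta}{1-\beta}\le\frac{17}6-\frac{16}3x$, and therefore
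\[
 A_+\le\frac x2\Bigl(\frac{17}6-\frac{16}3x\Bigr)^2\le\frac{17}{192}\Bigl(\frac{17}9\Bigr)^2<0.32.
\]
Thus, whenever $C\le1/4$, we have $A_+<0.32$ and $4(2\rho_0-1)>2.92$.

\emph{Case (a).} Here $k_-=P(y_-)=\alpha$ and $C\le\min\{\alpha,\frac12-\alpha\}\le\frac14$. Since $R_-<2.68$, we get $A_-\le CR_-^2/2<0.9$. Also $\alpha/(1-C)\le\frac12$, so
\[
 B_-=\frac{15}{16}\,\frac C{1-2\alpha}\,\frac{9\alpha^3(1-\sin\theta)}{1-C}
 \le\frac{135}{256}(1-\sin\theta)\le\frac59(1-\sin\theta).
\]
Because $1-2\beta>2\alpha$, \eqref{eq:floor} gives $B_+\le\frac59\sin\theta$. Hence $\Gamma\le\frac{1.22}{2.92}+\frac59<0.98$.

\emph{Case (c).} Here $k_-=0$ and $C\le\frac14$. Then $R_-\le\frac32$, $A_-<0.15$ and $B_-\le\frac{15}{64}$. Hence $\Gamma\le\frac{0.47}{2.92}+\frac{15}{64}+\frac59<0.96$.

\emph{Case (b).} If $C\le\frac14$, condition (c) holds. Otherwise $\frac14<C<a<\frac12$ and $\beta<\frac14$. Then $A_+\le\frac9{16}$, $R_-<0.672$, $A_-<0.113$ and $4(2\rho_0-1)>1.656$. From $C(a-C)\le\frac1{16}$ we get $B_-\le\frac{15}{512}$. Hence
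\[
 \Gamma\le\frac{0.6755}{1.656}+\frac{15}{512}+\frac59<0.993.\qedhere
\]
\end{proof}

\section{Spectral stability}\label{sec:spectrum}
We now deform the fountain into a short arc around its apex. Proposition~\ref{prop:axis} prevents zeros of $\Delta$ from crossing the imaginary axis. We must also prevent them from entering at infinity.

\begin{theorem}\label{thm:spectrum}
Under the hypotheses of Theorem~\ref{thm:main}, $\Delta(\lambda)\ne0$ for $\re\lambda\ge0$.
\end{theorem}
\begin{proof}
Keep $C$ fixed. First decrease $k_\pm$ to zero. Then replace $y_\pm$ by $\sigma y_\pm$, with $\sigma$ decreasing from $1$. Along this family, $\rho$ and $1-\rho$ stay bounded away from zero. The estimates below are uniform along the family.

Let $\re\lambda\ge0$ and $|\lambda|\ge1$. For the solution defining $\Delta$, put $B=b/\lambda$ and $W=\lambda w-cB/P$. Then
\begin{equation}
 B'=-Pj,\qquad j'=-c^2B/P-cW,\label{eq:Bj}
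\end{equation}
and
\[
 W''+2\lambda W'+\lambda^2PW=2\lambda cj-2c^2(W+cB/P)-(cB/P)''-2\lambda(cB/P)'.
\]
By~\eqref{eq:Bj}, the right side is $O(|\lambda|)(|B|+|j|+|W|)$. Set $W_\pm=W'/\lambda+(1\mp\rho)W$, so that $W=(W_--W_+)/(2\rho)$. These variables satisfy
\begin{equation}
 W_\pm'=-\lambda(1\pm\rho)W_\pm+O\bigl(|B|+|j|+|W_+|+|W_-|\bigr).\label{eq:Wpm}
\end{equation}
At $y_-$ we have $j=1$ and $B,W_\pm=O(1/|\lambda|)$. Since $\re\lambda\ge0$, Gronwall's inequality bounds all four variables independently of $\lambda$.

Dividing~\eqref{eq:Wpm} by $\lambda(1\pm\rho)$ and integrating by parts gives $\int_{y_-}^ycW=O(1/|\lambda|)$. Hence $(B,j)=(B_0,j_0)+O(1/|\lambda|)$, where $(B_0,j_0)$ solves~\eqref{eq:Bj} with $W=0$ and data $(0,1)$. This solution has $B_0\le0$ and $j_0\ge1$. It follows that
\[
 \Delta(\lambda)=\lambda\int_{y_-}^{y_+}Pj_0\dd y+O(1),\qquad j_0\ge1.
\]
For $\sigma\ge\sigma_0>0$, the zeros in the closed right half-plane thus lie in a fixed bounded set. By Proposition~\ref{prop:axis} and the argument principle, their number is constant along the family.

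It remains to count them for $k_\pm=0$ and small $\sigma$. The derivative $j'$ is bounded uniformly on $\re\lambda\ge0$. This was shown above for $|\lambda|\ge1$, and follows directly from~\eqref{eq:ode} for $|\lambda|\le1$. Therefore
\[
 \Delta(\lambda)=2+\lambda\int Pj\dd y=2+\lambda\,(1+O(\sigma))\int P\dd y.
\]
Since $|2+\lambda\int P|\ge|\lambda|\int P$ in this half-plane, there are no zeros when $\sigma$ is small.
\end{proof}

\subsection{A check against the three-state model}
The following formal calculation is not used in any proof. Let $u=0$ and $\theta\to0$. Then $j$ is constant on each leg, and $w$ is a multiple of $c$ near the apex. Equations~\eqref{eq:ode} give $j=1-2\alpha\lambda(2-\lambda)/(1+2\lambda)$ on the falling leg. With $\varrho=\alpha/(1-\beta)$, this yields
\[
 \frac{(1+2\lambda)\Delta(\lambda)}{2\alpha(1-\beta)}\longrightarrow
 \lambda^3+\frac{1-\varrho}\alpha\lambda^2+\Bigl(\frac{5(1+\varrho)}{2\alpha}-4\Bigr)\lambda+\frac{1-\varrho}\alpha.
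\]
In our units, this is the characteristic polynomial of~\cite[Theorem 4.1]{tomov}.

\section{Global construction and nonlinear decay}\label{sec:global}
Below, $K$ denotes constants depending only on the steady fountain and the coefficients of the model.

\subsection{The equations on a fixed interval}
Near the steady fountain $\tau_1>0$, so $\Theta=(\tau_2,\tau_3)$ determines $\tau$. Differentiating~\eqref{eq:string} in $s$ gives $D^2\tau=(T\tau)_{ss}$. Its scalar product with $\tau$ is
\begin{equation}
 -T_{ss}+|\tau_s|^2T=|D\tau|^2.\label{eq:tension}
\end{equation}
For $\vartheta=\Theta-\Theta_*(s)$, its last two components are
\begin{equation}
 \vartheta_{tt}+2v\vartheta_{st}+(v^2-T)\vartheta_{ss}
 =(2T_s-\dot v)\Theta_s+\bigl(T|\tau_s|^2-|D\tau|^2\bigr)\Theta-(v^2-T)\Theta_{*,ss}.\label{eq:wave}
\end{equation}
Conversely, \eqref{eq:tension} and~\eqref{eq:wave} imply $D^2\tau=(T\tau)_{ss}$, because $\tau_1>0$. Together with~\eqref{eq:inlet}, they give~\eqref{eq:string} for $X=\int_0^s\tau$. At the pickup, $\vartheta=\vartheta_t=0$. By~\eqref{eq:pickup} and~\eqref{eq:inlet}, also $\vartheta_s=\chi(v,d)$ there, with $\chi$ smooth and $\chi(1,0)=0$.

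For $x\in[0,1]$, set
\[
 Z=(Z_1,Z_2)=(\vartheta_t,\vartheta_s)(Lx,t),\qquad Y=Z-(0,\chi(v,d)),\qquad U=(Y,v-1).
\]
The state spaces are $\HH=L^2(0,1;\R^4)\times\R$ and $\VV=\{Y\in H^1:Y(0)=0\}\times\R$. For small $(U,d)\in\HH\times\R$, the remaining quantities are recovered in three steps.
\begin{enumerate}
\item Put $\vartheta=L\int_0^xZ_2$. The floor condition $\int_0^L\tau_3\dd s=-H$ determines $L$ by the implicit function theorem, since $\tau_{*,3}(L_*)<0$.
\item Read $\tau_t$ from $Z_1$. The impact velocity is $\int_0^L\tau_t\dd s+v\tau(L)$. Differentiating the floor condition gives the expression $\ell=-\tau_3(L)^{-1}\int_0^L\tau_{3,t}\dd s$ for $\dot L$.
\item Both boundary tensions are now known. Equation~\eqref{eq:tension} has a nonnegative $L^1$ potential, so it determines $T\in W^{2,1}$. Put $G=T_s(0)-n_3$.
\end{enumerate}
Each step is smooth. Thus $N=(\vartheta,T,T_s,L,\ell,v,G,d)$, viewed as a function of $x$, depends smoothly on $(U,d)\in\HH\times\R$ with values in $W^{1,1}(0,1)$. If also $\|U\|_\VV\le1$, then $Z$ is bounded, and~\eqref{eq:tension} gives
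\begin{equation}
 \|N-N_*\|_{H^1}\le K(\|U\|_\HH+|d|).\label{eq:N}
\end{equation}
The evolution becomes
\begin{equation}
 Y_t+AY_x=F(x,Y,N,\dot d),\qquad Y(0,t)=0,\qquad \dot v=G,\label{eq:system}
\end{equation}
where
\[
 A=\frac1L\begin{pmatrix}(2v-x\ell)I&(v^2-T)I\\-I&-x\ell I\end{pmatrix}.
\]
Here $F$ is a smooth function of finitely many variables and vanishes at the steady state. Its first block is the right side of~\eqref{eq:wave} with $\dot v=G$, and its second is $-\chi_vG-\chi_d\dot d$. The matrix $A$ is smoothly diagonalizable, with eigenvalues $(v\pm\sqrt T-x\ell)/L$. They are positive near the steady state, because $\beta\le T_*\le1-C$.

A small solution of~\eqref{eq:system} does give a solution of~\eqref{eq:model}. Integrating the second block in $x$ shows that, at fixed $s$,
\[
 \vartheta_t=Z_1+(\dot L-\ell)(\vartheta/L-xZ_2).
\]
Differentiating the floor condition then gives $(\dot L-\ell)\bigl(\tau_3(L)+O(\|Z\|_{L^2})\bigr)=0$. Hence $\dot L=\ell$ and $\vartheta_t=Z_1$. Finally, $\delta+|d|$ and $\|U\|_\VV+|d|$ are comparable near the steady state.

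\subsection{Transport and the linearized semigroup}
\begin{lemma}\label{lem:transport}
Let $A(x,t)=\mathsf S\mathsf D\mathsf S^{-1}$, where $\mathsf S^{\pm1}$ and $\mathsf D$ are bounded and Lipschitz, and $\mathsf D$ is diagonal and uniformly positive. Let $\mathsf M$ be bounded. For square-integrable data, the problem
\[
 W_t+AW_x=\mathsf MW+g_1,\qquad W(0,t)=g_0(t)
\]
has a unique solution in $C_tL^2(0,1)$. There is an energy $\mathcal E$ comparable to $\|W\|_{L^2}^2$ such that
\[
 \dot{\mathcal E}\le-2\mathcal E+K\bigl(\|g_1\|_{L^2}^2+|g_0|^2\bigr).
\]
The constants depend only on the stated bounds.
\end{lemma}
\begin{proof}
The vector $\mathsf S^{-1}W$ solves scalar transport equations with bounded coupling, and all characteristics enter at $x=0$. Integration along characteristics and Picard iteration give existence and uniqueness. Take $\mathcal E=\int_0^1e^{-\kappa x}|\mathsf S^{-1}W|^2\dd x$. The term at $x=1$ has a favourable sign, so
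\[
 \dot{\mathcal E}\le-(\kappa\inf\mathsf D-K)\mathcal E+K\bigl(\|g_1\|_{L^2}^2+|g_0|^2\bigr),
\]
with $K$ independent of $\kappa$. Choose $\kappa$ large.
\end{proof}

\begin{proposition}\label{prop:semigroup}
Under the hypotheses of Theorem~\ref{thm:main}, the linearization $\mathcal L$ of~\eqref{eq:system} at $U=0$, $d=0$ generates an exponentially stable semigroup on $\HH$.
\end{proposition}
\begin{proof}
On the domain $\VV$, let $\mathcal L_0(Y,\hat v)=(-A_*Y_x+F_YY,\,-\hat v)$, with coefficients evaluated at the steady state. By Lemma~\ref{lem:transport}, it generates an exponentially stable semigroup. The difference $\mathcal L-\mathcal L_0$ is compact on $\HH$. Indeed, apart from terms of finite rank, it factors through the derivative of $N$ and the compact embedding $W^{1,1}\subset L^2$.

We use two standard facts~\cite[IV.2.11--2.12]{en}. A compact perturbation of a generator preserves the essential growth bound. If that bound is negative and there is no eigenvalue with $\re\lambda\ge0$, the semigroup is exponentially stable.

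Suppose that $\mathcal LU=\lambda U$ with $\re\lambda\ge0$. The second block and $Z_1(0)=0$ give $Z=(\lambda\vartheta,\vartheta_s)$. Let $\xi$ be the integral in $s$ of the corresponding perturbation of $\tau$. The linearizations of~\eqref{eq:tension} and~\eqref{eq:wave} give the $s$-derivative of the linearized momentum equation. The linearization of~\eqref{eq:inlet} gives that equation at $s=0$. We thus obtain a normal mode as in Section~\ref{sec:modes}. It vanishes by Proposition~\ref{prop:modes} and Theorem~\ref{thm:spectrum}, so $U=0$.
\end{proof}

\subsection{Proof of the stability theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Local construction.} Fix a small $\varepsilon_1>0$. Consider the curves $U$ on $[0,t_1]$ that start at $U_0$, satisfy $\|U\|_\VV\le\varepsilon_1$, and are $1$-Lipschitz in $\HH$. They form a complete metric space in the norm of $C_t\HH$. For each such curve, the matrix $A$ is Lipschitz in $(x,t)$ with uniform bounds. This holds because $T_s$ is bounded and $N$ is a smooth map from $\HH\times\R$ into $C^0$.

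Freeze $A,F,G$ along the curve. Use Lemma~\ref{lem:transport} to solve
\[
 W_t+(AW)_x=\partial_x[F],\qquad (AW)(0,t)=F|_{x=0},\qquad W(\cdot,0)=\partial_xY_0,
\]
where $\partial_x[F]$ is the total derivative. Then $\tilde Y=\int_0^xW$ solves $\tilde Y_t+A\tilde Y_x=F$. With $\tilde v=v(0)+\int_0^tG$, we obtain a curve $\tilde U\in C_t\VV$. By~\eqref{eq:N} and Lemma~\ref{lem:transport},
\[
 \|\tilde U\|_\VV\le K\|U_0\|_\VV+K\sqrt{t_1}\,(\varepsilon_1+\bar d),\qquad
 \|\tilde U_t\|_\HH\le K\bigl(\|\tilde U\|_\VV+\varepsilon_1+\bar d\bigr).
\]
The set is therefore preserved when $t_1$ is small and $\|U_0\|_\VV+\bar d$ is below a fixed small multiple of $\varepsilon_1$.

For two curves, the difference of the images solves a transport equation with source
\[
 F^{(1)}-F^{(2)}-(A^{(1)}-A^{(2)})\tilde Y^{(2)}_x.
\]
Its $L^2$ norm, like $|G^{(1)}-G^{(2)}|$, is at most $K\|U^{(1)}-U^{(2)}\|_\HH$. The map is thus a contraction for small $t_1$. Its fixed point lies in $C_t\VV\cap C^1_t\HH$. The same difference estimate proves uniqueness. The solution continues for as long as $\|U\|_\VV$ stays below a fixed threshold.

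\emph{Decay in the lower norm.} Equation~\eqref{eq:system} gives $\|\dot U-\mathcal LU\|_\HH\le K(\|U\|_\VV^2+\bar d)$. By Proposition~\ref{prop:semigroup}, for some $\gamma\in(0,1/2)$,
\begin{equation}
 \|U(t)\|_\HH\le Ke^{-2\gamma t}\|U_0\|_\HH
 +K\int_0^te^{-2\gamma(t-t')}\bigl(\|U(t')\|_\VV^2+\bar d\bigr)\dd t'.\label{eq:low}
\end{equation}

\emph{Recovery of the derivative.} The function $W=Y_x$ solves
\[
 W_t+AW_x=(F_Y-A_x)W+g_1,\qquad g_1=F_x+F_NN_x,\qquad W(0,t)=g_0=A^{-1}F|_{x=0}.
\]
Both $g_1$ and $g_0$ vanish at the steady state. By~\eqref{eq:N} and $Y(0,t)=0$, we have $\|g_1\|_{L^2}+|g_0|\le K(\|U\|_\HH+\bar d)$. Lemma~\ref{lem:transport} yields
\begin{equation}
 \|Y_x(t)\|_{L^2}^2\le Ke^{-2t}\|U_0\|_\VV^2
 +K\int_0^te^{-2(t-t')}\bigl(\|U(t')\|_\HH+\bar d\bigr)^2\dd t'.\label{eq:high}
\end{equation}

\emph{Continuation.} Let $\psi(t)=e^{-\gamma t}\|U_0\|_\VV+\bar d$. We may assume it is positive, since otherwise $U=0$ by uniqueness. On a compact interval of existence $[0,t_2]$ where $\|U\|_\VV\le\varepsilon_2$, put $\Omega=\sup\|U\|_\VV/\psi$. Estimate~\eqref{eq:low} gives $\|U\|_\HH\le K(1+\varepsilon_2\Omega)\psi$. Then~\eqref{eq:high} gives $\Omega\le K(1+\varepsilon_2\Omega)$, with $K$ independent of $t_2$.

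Choose $\varepsilon_2\le1/(2K)$ below the continuation threshold. Then $\Omega\le2K$. If $2K\psi(0)<\varepsilon_2$, the solution never reaches the level $\varepsilon_2$. It is therefore global and satisfies~\eqref{eq:main}.

For small $\varepsilon$, estimate~\eqref{eq:N} gives $T\ge\beta/2$, $v\ge1/2$ and $v-\dot L\ge1/2$. The curve stays $C^1$-close to a catenary that crosses the floor transversally at its endpoint. This proves the last assertion.
\end{proof}

\section{Scope and remaining questions}
Within model~\eqref{eq:model}, a tilted ball-chain fountain needs no regulator to recover from a small spatial disturbance. Neither air drag nor bending stiffness is required. Where a regulator is used, one force and one speed measurement suffice, and the shape need not be observed. Table~\ref{tab:map} summarizes the parameter ranges.

\begin{table}[ht]\centering\small
\begin{tabular}{llll}\toprule
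Input&Target&Further restriction&Local exponential stability\\\midrule
none&natural fountain&$\alpha(1+\sin\theta)\le1/2$&proved\\
none&natural fountain&$\alpha(1+\sin\theta)>1/2$&undecided\\
\eqref{eq:feedback}&natural fountain&none&proved\\
\eqref{eq:feedback}&any height $h>0$&$\sin\theta\le\min\{1/4,\,1/2-\beta\}$&proved\\\bottomrule
\end{tabular}
\caption{The conclusions under Assumption~\ref{ass}.}\label{tab:map}
\end{table}

We do not claim that condition (a) is sharp. It comes from the choice of test solution and from the estimates in Section~\ref{sec:slow}. Two limiting cases are excluded. At $\theta=0$ the apex becomes a fold, and at $\beta=0$ the two wave speeds merge at the floor. The constants in Theorem~\ref{thm:main} are not shown to be uniform in either limit.

The theorem assumes a sustained supply of chain and an ideal force actuator. It does not cover growth from rest, large fluctuations, or a pickup point that wanders over the pile. The proofs use no simulation and have not been formalized in a proof assistant.

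\begin{thebibliography}{99}\small
\bibitem{anghel} D.-V. Anghel, The theory of the chain fountain revisited, arXiv:1912.08682.
\bibitem{bc} G. Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}, Birkh\"auser, 2016.
\bibitem{biggins} J. S. Biggins, Growth and shape of a chain fountain, \emph{EPL} 106 (2014), 44001; arXiv:1401.5810.
\bibitem{bw} J. S. Biggins and M. Warner, Understanding the chain fountain, \emph{Proc. R. Soc. A} 470 (2014), 20130689.
\bibitem{dh} A. R. Dehadrai and J. A. Hanna, Closing a catenary loop: the lariat chain, the string shooter, and the heavy elastica, arXiv:2509.12389.
\bibitem{en} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.
\bibitem{healey} T. J. Healey, Stability of axial motions of nonlinearly elastic loops, \emph{Z. Angew. Math. Phys.} 47 (1996), 809--816.
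\bibitem{it} T. Iguchi and M. Takayama, Well-posedness of the initial boundary value problem for the motion of an inextensible hanging string, arXiv:2502.16904.
\bibitem{kato} T. Kato, The Cauchy problem for quasi-linear symmetric hyperbolic systems, \emph{Arch. Ration. Mech. Anal.} 58 (1975), 181--205.
\bibitem{krstic} M. Krstic, The heavy chain PDE: rapid stabilization by backstepping, arXiv:2609.14947.
\bibitem{pm} N. C. Perkins and C. D. Mote, Jr., Theoretical and experimental stability of two translating cable equilibria, \emph{J. Sound Vib.} 128 (1989), 397--410.
\bibitem{preston} S. C. Preston, The motion of whips and chains, \emph{J. Differential Equations} 251 (2011), 504--550.
\bibitem{sturrock} P. A. Sturrock, In what sense do slow waves carry negative energy?, \emph{J. Appl. Phys.} 31 (1960), 2052--2056.
\bibitem{tomov} L. Tomov, Boundary actuation of a naturally stable chain fountain: mechanics, physically admissible tracking, stochastic limits and zero-gravity circulation, arXiv preprint, November 2026.
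\end{thebibliography}
\end{document}
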